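# EXISTENCE THEOREMS FOR PARETO OPTIMIZATION WITHOUT WEAK COMPACTNESS; GENERIC WEIGHTS AND THE RADON-NIKODYM PROPERTY

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Lagrange problems are studied whose cost is a Bochner integral with values in a Banach space $Z$, ordered by a closed convex pointed cone. The state is finite dimensional. The problem is either jointly convex with a compactness condition on the states, or is a Lipschitz control problem with convex orientor field and free end point. We determine exactly the cones for which, in every such problem, a generic weighted cost attains its minimum. Neither reflexivity nor weak compactness in $Z$ is required. For cones with interior points, Pareto minima exist in all these problems if and only if the cone has the angle property and both $Z$ and $Z^*$ have the Radon-Nikodym property. The existence of Pareto minima is also characterized for all such cones in Asplund spaces, and for the positive cones of Banach lattices. As a by-product, a separable space contains a bounded measurable family of closed convex sets with open Aumann integral exactly when the space or its dual fails the Radon-Nikodym property.

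**1. Introduction.** Let a functional $I$ take values in a Banach space $Z$ ordered by a closed convex pointed cone $\Lambda$. A value of $I$ is a Pareto minimum if no other value lies below it. Existence theorems for control problems with finite dimensional $Z$ go back to Olech [18]. Cesari and Suryanarayana [9] treated Bochner integrals $I$, assuming that $Z$ is reflexive and that $\Lambda$ has the angle property. They fix a weight $p\in Z^*$, minimize $pI$, and obtain a limit from weak compactness. The later abstract theory (see [3], [20]) relies on compactness or order completeness properties of the set of values. For an integral functional this set need not even be closed.

In the present paper we ask which ordered spaces admit an existence theory for two basic classes of Lagrange problems with finite dimensional state. These are jointly convex problems with a compactness condition on the states, and Lipschitz control systems with convex orientor field and free end point (§5). Both classes contain the *elementary problem*

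$$\text{minimize }\int_0^1u(t)\,dt,\qquad u(t)\in U(t)\subset\Lambda,\qquad U(t)\text{ closed and convex.}\tag{E}$$

We introduce a property (T) of the cone: for uniformly bounded $\Lambda$-valued functions, uniform convergence of the primitives implies weak convergence of the functions. Our main result, Theorem 8.1, is as follows. If $\Lambda$ has the angle property and property (T), then in each of these problems $pI$ attains its minimum for a residual set of weights. Otherwise there is a problem (E) in which no strictly positive weight attains its minimum. Moreover, Pareto minima exist in all these problems

- for a cone with interior points, if and only if it has the angle property and both $Z$ and $Z^*$ have the Radon-Nikodym property (RNP);
- for any cone in a space whose dual has the RNP, if and only if it has the angle property and its intersection with the unit ball has the RNP;
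- for the positive cone of a Banach lattice, if and only if the lattice is isomorphic to some $l_1(\Gamma)$.

Thus the angle property of [9] is necessary, while reflexivity is not. Our classes do not include the general dependence on the state allowed in [9]. On the other hand, our control spaces need not be $\sigma$-compact. For arbitrary cones we obtain a necessary condition and a sufficient condition for the mere existence of Pareto minima, but no characterization (Examples 2 and 4).

The existence proofs use no lower closure theorem. For a generic weight, a theorem of Bourgain [5] makes the *values* along minimizing sequences converge. We show that the terms of such a sequence can be spliced along measurable sets in spite of the side conditions, and this makes convex combinations of the *integrands* converge. Without side conditions, this use of exposed points is familiar from the theory of set valued measures; see Hiai [16]. The two Radon-Nikodym properties occur together there and in the study of weak compactness in $L_1(G,Z)$ [15].

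The converse statements require constructions in an arbitrary cone (§§6, 7). These also give two geometric results. First, if a separable space or its dual fails the RNP, then some bounded Aumann integral [1] of closed convex sets is open. Open sums of two bounded closed convex bodies were found in $c_0$ by Edelstein and Thompson [13]. Such sums do not exist in spaces with the RNP [4], whereas our result applies to $l_1$. Second, a bounded closed convex set has the RNP if all Aumann integrals of its closed convex subsets have extreme points. For strongly regular sets this follows from a theorem of Schachermayer [19]; we supply the remaining case.

**2. Cones and notations.** Throughout, $Z$ is a real Banach space with closed unit ball $B_Z$, and $\Lambda\neq\{0\}$ is a closed convex pointed cone. We write $z\le w$ for $w-z\in\Lambda$, and put

$$K=\Lambda\cap B_Z,\qquad P=\{p\in Z^*\mid \text{for some }\varepsilon>0,\ pz\ge\varepsilon\|z\|\text{ for all }z\in\Lambda\}.$$

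The set $P$ is open, and the *angle property* means that $P\ne\emptyset$. A functional $p$ is *strictly positive* if $pz>0$ on $\Lambda\setminus\{0\}$. A point $z$ of a set $\mathcal A$ is a *Pareto minimum* if $\mathcal A\cap(z-\Lambda)=\{z\}$. Every minimum point of a strictly positive functional is a Pareto minimum.

Measurable means strongly measurable, $(G,\mu)$ is a finite complete measure space, and $|E|$ is Lebesgue measure. *Tail combinations* of a sequence $(x_k)$ are elements $x_k'\in\operatorname{co}\{x_i\mid i\ge k\}$. The Pettis norm of $h\in L_1(G,Z)$ is $\|h\|_w=\sup_{\|f\|\le1}\int|fh|\,d\mu$. It lies between $\sup_E\|\int_Eh\,d\mu\|$ and twice this number.

A *measurable family* is a family $U(t)=\operatorname{cl\,co}\{u_n(t)\mid n\ge1\}$, $0\le t\le1$, with measurable $u_n$. Its *Aumann integral* $\int U$ is the convex set of integrals of its integrable selections. In (E) we always assume that $U$ is a measurable family and $\int U\neq\emptyset$. The interval may be replaced by any Polish space with an atomless Borel probability, since these measure spaces are isomorphic.

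A bounded closed convex set $D$ has the RNP if every vector measure $m$ on $[0,1]$ with $m(E)\in|E|D$ has a Bochner density. A set without the RNP has a separable closed convex subset without it [7, Chapter 2]. A *slice* of a set is a nonempty intersection of it with an open half space. The set $D$ is *strongly regular* if each nonempty convex subset has convex combinations of slices of arbitrarily small diameter. We use the following known results.

(F1) If $D\ne\emptyset$ has the RNP, the functionals all of whose minimizing sequences in $D$ converge form a dense $G_\delta$ in $Z^*$ [5].

(F2) If $D$ is strongly regular and fails the RNP, it has a nonempty closed convex subset without extreme points [19].

(F3) Every nonempty relatively weakly open subset of a bounded convex set contains a convex combination of slices of that set (Bourgain; see [14, Lemma II.1]).

(F4) If $Z^*$ has the RNP, then $L_1(G,Z)^*=L_\infty(G,Z^*)$ [11, Chapter IV]. If $Z$ is separable, each element of $L_1(G,Z)^*$ is given by a bounded weak\* measurable function $G\to Z^*$ (see [2, §1]).

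(F5) A product measurable subset of $G\times Y$, with $Y$ Polish, whose sections over $G$ are nonempty has a measurable selection [8, Theorem III.22].

**3. A special property of cones.**

**DEFINITION 3.1.** A closed convex set $D\subset B_Z$ has *property* (T) if every sequence of measurable functions $\eta_k:[0,1]\to D$ whose primitives $\int_0^s\eta_k\,dt$ converge uniformly is weakly convergent in $L_1([0,1],Z)$. The cone $\Lambda$ has property (T) if $K$ has it.

Parts (ii) and (iii) of the next lemma are variants of known facts; compare [2], [12], [15].

**LEMMA 3.1.** (i) *Property* (T) *implies the RNP.*

(ii) *If $Z^*$ has the RNP, then every $D$ with the RNP has property* (T).

(iii) *A set $D$ with interior points has property* (T) *if and only if $Z$ and $Z^*$ have the RNP.*

(iv) *The positive cone of $l_1(\Gamma)$ has property* (T).

**PROOF.** (i) Let $m(E)\in|E|D$, and let $\eta_k=m(J)/|J|$ on each dyadic interval $J$ of length $2^{-k}$. The primitives tend uniformly to $m([0,s])$, and the weak limit of $\eta_k$ is a density of $m$.

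(ii) If the primitives of $\eta_k$ converge, then by boundedness $\int_E\eta_k$ converges for every measurable $E$, with limit in $|E|D$. Since $D$ has the RNP, there is a bounded measurable $\eta$ with

$$\int_E(\eta_k-\eta)\,dt\to0\quad\text{for every }E.\tag{3.1}$$

Thus $\int\langle q,\eta_k-\eta\rangle\to0$ for simple $q$, and hence for all $q\in L_1([0,1],Z^*)$. Now (F4) applies.

(iii) Sufficiency follows from (ii). Conversely, if $D$ contains a ball and has property (T), then the conclusion of (T) holds for all uniformly bounded sequences, and $Z$ has the RNP by (i).

Suppose that $Z^*$ fails it. Let $\mathbb E_n$ denote the dyadic conditional expectations. There is a uniformly bounded $Z^*$-valued dyadic martingale $(f_n)$ which is not Cauchy in $L_1$. Choose $\delta>0$, indices $k\le n_k<m_k$, and step functions $g_k=\mathbb E_{m_k}g_k$ with values in $B_Z$, such that $\int\langle f_{m_k}-f_{n_k},g_k\rangle>\delta$. The primitives of $h_k=g_k-\mathbb E_{n_k}g_k$ tend uniformly to $0$, so $h_k\to0$ weakly. But the bounded linear functional $h\mapsto\lim_n\int\langle f_n,h\rangle$ exceeds $\delta$ at every $h_k$, a contradiction.

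(iv) The integrals $\int_0^1\eta_k$ converge in norm. By positivity, for every $\varepsilon>0$ there is then a finite $F\subset\Gamma$ with $\int\|1_{\Gamma\setminus F}\,\eta_k\|\,dt<\varepsilon$ for all $k$. Each coordinate of $\eta_k$ converges weakly in $L_1$, and the assertion follows.

**4. Two preliminary lemmas.** Let $\emptyset\ne\mathcal A\subset c+\Lambda$, $p\in P$, and $j=\inf p\mathcal A$. We call $p$ *sharp* for $\mathcal A$ if every sequence $z_k\in\mathcal A$ with $pz_k\to j$ converges in $Z$. The limit need not belong to $\mathcal A$. Since $\lambda_k\in\Lambda$ and $p\lambda_k\to0$ imply $\lambda_k\to0$, a sharp weight also has the following property:

$$\operatorname{dist}(z_k,\mathcal A+\Lambda)\to0\ \text{ and }\ pz_k\to j\quad\text{imply that }(z_k)\text{ converges.}\tag{4.1}$$

**LEMMA 4.1.** *If $P\neq\emptyset$ and $K$ has the RNP, the sharp weights form a residual subset of $P$.*

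**PROOF.** The set $P$ is the union of the open sets

$$P_m=\{p\mid\|p\|<m,\ \inf\{pz\mid z\in\Lambda,\|z\|=1\}>1/m\}.$$

Fix $z_0\in\mathcal A$. If $p\in P_m$, $z\in\mathcal A$ and $pz\le pz_0+1$, then $\|z-c\|\le R_m=m(m\|z_0-c\|+1)$. Apply (F1) to the closed convex hull of $\mathcal A\cap(c+R_mK)$. It shows that the weights in $P_m$ which are not sharp form a set of first category.

For a sequence of functions $\eta_k$ and a measurable $\kappa:G\to\mathbb N$, we write $\eta_\kappa(t)=\eta_{\kappa(t)}(t)$. The next lemma takes the place of a lower closure theorem.

**LEMMA 4.2.** *Let $\Lambda$ have property* (T), *and let $p\in P$ be sharp for $\mathcal A$. Let $\eta_k,\phi\in L_1(G,Z)$, $\eta_k\ge\phi$ a.e., and $\int p\eta_k\,d\mu\to j$. Assume:*

(S) *For every $\varepsilon>0$ there is a measurable $\nu:G\to\mathbb N$ such that*

$$\operatorname{dist}\Big(\int\eta_\kappa\,d\mu,\ \mathcal A+\Lambda\Big)\le\varepsilon(1+\|\eta_\kappa\|_1)$$

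*whenever $\kappa\ge\nu$ and $\eta_\kappa$ is integrable.*

*Then suitable tail combinations of $(\eta_k)$ converge strongly in $L_1(G,Z)$.*

**PROOF.** After translation and scaling, $\phi=0$ and $pz\ge\|z\|$ on $\Lambda$. Put $\theta=\liminf p\eta_k$. By Fatou's lemma, $\int\theta\le j$.

Let $\nu_n$ correspond to $\varepsilon=1/n$, and let $\kappa_n(t)$ be the least $k\ge\nu_n(t)$ with $|p\eta_k(t)-\theta(t)|\le1/n$. The functions $\eta_{\kappa_n}$ are bounded in $L_1$. Since $p\ge j$ on $\mathcal A+\Lambda$, condition (S) gives $\int\theta=\lim\int p\eta_{\kappa_n}\ge j$. Hence $\int\theta=j$. Also $\int(\theta-p\eta_k)^+\to0$ by dominated convergence. Therefore

$$p\eta_k\to\theta\quad\text{in }L_1(G),\tag{4.2}$$

and the functions $\|\eta_k\|$ are uniformly integrable.

We claim that $(\eta_k)$ is Cauchy in the Pettis norm. Otherwise there are $\delta>0$, sets $E_n$ and indices $k_n,l_n\ge n$ with $\|\int_{E_n}(\eta_{k_n}-\eta_{l_n})\|>2\delta$. We may take the indices so large that $\{\nu_n>\min(k_n,l_n)\}$ has measure less than $1/n$. Remove this set from $E_n$. By uniform integrability, the norm still exceeds $\delta$ for large $n$.

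Let $\kappa_n'=k_n$ and $\kappa_n''=l_n$ on $E_n$, and let both equal $\kappa_n$ elsewhere. Both are at least $\nu_n$. By (4.2), $p\eta_{\kappa_n'}$ and $p\eta_{\kappa_n''}$ tend to $\theta$ in $L_1$. By (S), the sequence obtained by interlacing $\int\eta_{\kappa_n'}$ and $\int\eta_{\kappa_n''}$ satisfies the hypotheses of (4.1). So their difference $\int_{E_n}(\eta_{k_n}-\eta_{l_n})$ tends to $0$. This contradiction proves the claim.

If $j=0$, then $\eta_k\to0$ in $L_1$. Otherwise put $\zeta_k=\eta_k/\max(\theta,p\eta_k)$, with $0/0=0$. Then $\zeta_k(t)\in K$ and

$$\|\eta_k-\theta\zeta_k\|_1\le\int(p\eta_k-\theta)^+d\mu\to0.\tag{4.3}$$

Thus $(\zeta_k)$ is Pettis Cauchy for the probability $\theta\,d\mu/j$. Its values lie essentially in a separable subspace, so there is a sequence on $[0,1]$ with the same joint distribution. Bochner and Pettis norms of linear combinations depend only on this distribution. Hence the primitives of the new sequence converge uniformly. By (T) and Mazur's theorem, it has tail combinations which converge in $L_1$. The same combinations of $\theta\zeta_k$ converge in $L_1(G,Z)$, and (4.3) completes the proof.

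**5. Existence theorems for Pareto-Lagrange problems.** In this section $\phi\in L_1(G,Z)$ is given, and $\mathcal A$ is the set of values of the cost. In both classes below, $\mathcal A\subset\int\phi+\Lambda$.

A *convex problem* is given by a convex set $\mathcal Y$ of measurable functions $y:G\to\mathbb R^N$ and by closed convex sets $Q(t)\subset(\phi(t)+\Lambda)\times\mathbb R^N$. A pair $(\eta,y)$ is admissible if $\eta\in L_1(G,Z)$, $y\in\mathcal Y$, and $(\eta(t),y(t))\in Q(t)$ a.e. Its cost is $I=\int\eta\,d\mu$. We require that admissible pairs exist, and that:

(C) If $(\eta_k,y_k)$ are admissible with bounded costs, then some tail combinations of $(y_k)$ converge a.e. to an element of $\mathcal Y$.

**REMARK 5.1.** Typically $Q(t)=\{(z,y)\mid z\ge g(t,y)\}$, and $y$ lists a trajectory and its derivatives. Condition (C) holds if $\mathcal Y$ is the image of a weakly compact convex set of trajectories under a bounded linear operator into $L_1(G,\mathbb R^N)$. This covers linear ordinary or partial differential equations with closed convex constraints and a bound in a reflexive Sobolev space. It also holds for the class of all $y=(x,x')$ with $x$ absolutely continuous on $[0,1]$ and end points in a compact convex set, under a growth condition $az\ge\Phi(|x'|)$ on $Q(t)$, where $a\in P$, $\Phi\ge0$ and $\Phi(r)/r\to\infty$.

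**THEOREM 5.1** (Existence theorem for convex problems). *Let $\Lambda$ have the angle property and property* (T). *In every convex problem, $pI$ attains its minimum for each $p\in P$ which is sharp for $\mathcal A$. These weights form a residual subset of $P$. In particular, a Pareto minimum exists.*

**PROOF.** The sharp weights are residual by Lemmas 3.1(i) and 4.1. Let $p$ be sharp, and let $(\eta_k,y_k)$ be a minimizing sequence for $pI$. Since $p\in P$ and $\eta_k\ge\phi$, there is a bound $\|\eta_k\|_1\le M$. Passing to tail combinations, we may assume that $y_k\to y\in\mathcal Y$ a.e.

Put $y_0=\sum_{i\ge1}2^{-i}y_i$. Condition (C), applied to the normalized partial sums, shows that $y_0\in\mathcal Y$. Let

$$d_i=y_i-y_0,\qquad H(t)=\sum_i2^{-i}d_i(t)d_i(t)^{\mathsf T}.$$

For almost every $t$ the vectors $d_i(t)$ are bounded, and the range of the matrix $H(t)$ is their linear span. This span contains $y(t)-y_k(t)$. Let $H^+(t)$ be the Moore-Penrose inverse, which is measurable in $t$. For fixed $0<\tau<1$ define

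$$b_{ik}=\frac{1-\tau}{\tau}\,\langle d_i,H^+(y-y_k)\rangle .$$

Since $\sum2^{-i}d_i=0$, we have

$$\sum_i2^{-i}b_{ik}=0,\qquad \sum_i2^{-i}b_{ik}\,y_i=\frac{1-\tau}{\tau}(y-y_k).\tag{5.1}$$

Moreover $\sup_i|b_{ik}(t)|\to0$ a.e. as $k\to\infty$. Let $\nu(t)$ be the least index from which on this supremum is at most $1$.

Let $\kappa\ge\nu$, with $\eta_\kappa$ integrable, and put

$$(\tilde\eta,\tilde y)=(1-\tau)(\eta_\kappa,y_\kappa)+\tau\sum_i2^{-i}(1+b_{i\kappa})(\eta_i,y_i).$$

For almost every $t$ this is a convergent convex series of points of $Q(t)$. By (5.1), $\tilde y=(1-\tau)y+\tau y_0$, which belongs to $\mathcal Y$ and does not depend on $\kappa$. So the pair is admissible. Since

$$\|\tilde\eta-\eta_\kappa\|_1\le\tau(\|\eta_\kappa\|_1+2M)$$

and $\tau$ is arbitrary, condition (S) holds.

By Lemma 4.2, tail combinations of $\eta_k$ converge to some $\eta$ in $L_1$, and along a subsequence almost everywhere. The same combinations of $y_k$ converge to $y$. As $Q(t)$ is closed, $(\eta,y)$ is admissible, and $\int p\eta=j$. This completes the proof.

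We turn to nonlinear systems, with $G=[0,1]$. Let $V$ be a Polish space, and let the nonempty sets $U(t)\subset V$ have a measurable graph. Let $f(t,x,u)\in\mathbb R^n$ and $g(t,x,u)\in Z$ be measurable in $t$ and continuous in $(x,u)\in\mathbb R^n\times V$. Assume that, for some $m\in L_1$ and all $u\in U(t)$,

$$|f(t,x,u)|\le m(t)(1+|x|),\qquad g(t,x,u)\ge\phi(t),$$

$$|f(t,x,u)-f(t,\bar x,u)|+\|g(t,x,u)-g(t,\bar x,u)\|\le m(t)|x-\bar x|.$$

Let $Q(t,x)=\operatorname{cl\,co}\{(g,f)(t,x,u)\mid u\in U(t)\}$, and assume that

$$(z,\xi)\in Q(t,x)\ \text{ implies }\ z\ge g(t,x,u),\ \ \xi=f(t,x,u)\ \text{ for some }u\in U(t).\tag{5.2}$$

This holds in particular if the sets $\{(z,\xi)\mid z\ge g,\ \xi=f,\ u\in U(t)\}$ are closed and convex, as in [9].

A *Lipschitz problem* consists in minimizing $I=\int_0^1g(t,x(t),u(t))\,dt$ subject to

$$x'=f(t,x,u),\qquad x(0)=x_0,\qquad u(t)\in U(t).$$

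Here $x$ is absolutely continuous, $u$ is measurable, and the integrand is Bochner integrable. We require that such pairs exist.

**THEOREM 5.2** (Existence theorem for Lipschitz problems). *If $\Lambda$ has the angle property and property* (T), *the conclusions of Theorem 5.1 hold for every Lipschitz problem.*

**PROOF.** Let $p$ be sharp and $(x_k,u_k)$ minimizing. By Gronwall's inequality, $|x_k'|$ is bounded by a fixed integrable function. So we may assume that $x_k\to x$ uniformly and $x_k'\to x'$ weakly in $L_1$. Replacing $x_k$ by $x$ in $(g,f)(t,x_k,u_k)$ causes an error which tends to $0$ in $L_1$. Mazur's theorem therefore gives integrable selections $(\eta_k,\xi_k)$ of $Q(t,x(t))$ with

$$\int p\eta_k\,dt\to j,\qquad\|\xi_k-x'\|_1\le2^{-k}.$$

Consider any integrable selection $(\eta,\xi)$ of $Q(t,x(t))$. By (5.2) and (F5), there is a control $u$ with $f(t,x,u)=\xi$ and $\phi\le g(t,x,u)\le\eta$. The angle property makes $g(t,x,u)$ integrable. By Gronwall's inequality, the trajectory $\bar x$ of $u$ satisfies $\|\bar x-x\|_\infty\le e^{\|m\|_1}\|\xi-x'\|_1$. Hence $(\bar x,u)$ is admissible, and

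$$\operatorname{dist}\Big(\int\eta\,dt,\ \mathcal A+\Lambda\Big)\le\|m\|_1e^{\|m\|_1}\|\xi-x'\|_1 .$$

If $\kappa\ge l$, then $\|\xi_\kappa-x'\|_1\le2^{1-l}$. Thus (S) holds with constant $\nu$.

Lemma 4.2 now yields an integrable selection $(\eta,x')$ with $\int p\eta=j$. For the corresponding control, $\bar x=x$ and $I\le\int\eta$. Hence $pI=j$, and the theorem is proved.

**6. Necessity of the angle property and of property (T).** We say that a sequence $(x_k)$ in $Z$ *escapes* if $\bigcap_n\operatorname{cl\,co}\{x_k\mid k\ge n\}=\emptyset$. This is not affected by adding a sequence which tends to $0$.

Let $U=\operatorname{cl\,co}\{x_k\}$, $z\in U$, and $r\in\mathbb N$. We call $x_k$ *$r$-removable from $z$* if $z+s(w-x_k)\in U$ for all $w\in U$ and $0\le s\le1/r$. It suffices to check this for $s=1/r$ and $w=x_1,x_2,\dots$. So the condition defines a measurable set of $t$ when $z$ and all the $x_k$ are measurable functions of $t$.

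**LEMMA 6.1.** *If $(x_k)$ escapes and $z\in U$, then some $x_k$ is $r$-removable from $z$ for some $r$.*

**PROOF.** Write $z$ as a limit of convex combinations $z_i=\sum_k\lambda_{ik}x_k$. We may assume that $\lambda_{ik}\to\lambda_k$ for each $k$. If all $\lambda_k$ vanished, $z$ would belong to the closed convex hull of every tail. So $\lambda_k>1/r$ for some $k,r$. For large $i$ we then have $z_i+s(w-x_k)\in U$ for $w\in U$ and $0\le s\le 1/r$, and we pass to the limit.

**REMARK 6.1.** Unless $K$ is weakly compact, the weight in §5 cannot be fixed in advance. Indeed, for $p\in P$ the set $\{z\in\Lambda\mid pz=1\}$ is then not weakly compact. By Šmulian's theorem it contains an escaping sequence $(x_k)$. By Lemma 6.1, $p$ has no minimum on $U=\operatorname{cl\,co}\{(1+2^{-k})x_k\}=\int U$.

**THEOREM 6.1.** *If $\Lambda$ fails the angle property, some problem* (E) *has no Pareto minimum.*

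**PROOF.** We first find step functions $h_k:[0,1]\to\Lambda$ and nonzero $v_k\in\Lambda$ such that

$$\int_0^1h_k\,dt\le v_k,\qquad\|v_k\|\le2^{-k},\qquad(h_k(t))\text{ escapes for every }t.$$

Suppose there is a constant $C$ such that $0\le w\le v$ implies $\|w\|\le C\|v\|$. Since $P=\emptyset$, the separation theorem gives $0\in\operatorname{cl\,co}\{z\in\Lambda\mid\|z\|=1\}$. So there are step functions with $\|h_k(t)\|=2^k$ whose integrals $v_k$ have norm at most $2^{-k}$. Pointedness gives $v_k\neq0$. A convex combination $z=\sum_{k\ge n}\lambda_kh_k(t)$ satisfies $2^k\lambda_k\le C\|z\|$, whence $\|z\|\ge2^{n-1}/C$. Thus the sequence escapes.

If there is no such $C$, choose $0\le w_k\le v_k$ with $\|v_k\|=2^{-k}$ and $\|w_k\|\to\infty$. By the uniform boundedness principle, we may pass to a subsequence along which $fw_k\to+\infty$ for some $f\in Z^*$. Take $h_k\equiv w_k$.

Now let

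$$x_k(t)=h_k(t)+\sum_{i>k}iv_i,\qquad U(t)=\operatorname{cl\,co}\{x_k(t)\}.$$

Let $u$ be an integrable selection. By Lemma 6.1 there are $k,r$ and a set $E$ with $|E|>0$ on which $x_k(t)$ is $r$-removable from $u(t)$. Take $l>\max(k,1/|E|)$. Then $\bar u=u+r^{-1}1_E(x_l-x_k)$ is an integrable selection, and

$$r\int(u-\bar u)=\int_Eh_k+|E|\sum_{k<i\le l}iv_i-\int_Eh_l\ \ge\ (l|E|-1)v_l .$$

The right side is a nonzero element of $\Lambda$. So $\int u$ is not a Pareto minimum.

**THEOREM 6.2.** *Let the closed convex set $D\subset B_Z$ have the RNP and fail* (T). *For every $e\in B_Z$ there is a measurable family $U(t)\subset D+[0,1]e$ such that no $p\in Z^*$ with $pe>0$ attains its infimum on $\int U$.*

**PROOF.** Let $(\eta_k)$ violate (T). Take $\eta$ as in (3.1), and put $h_k=\eta_k-\eta$, so that $\|h_k(t)\|\le2$. All these functions take values in a separable closed subspace $Z_0$. By (F4), after passing to a subsequence, there are $\delta>0$ and a bounded weak\* measurable $q:[0,1]\to Z_0^*$ with $\int\langle q,h_k\rangle\ge\delta$. This inequality is inherited by convex combinations.

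Every tail of $(h_k)$ has convex combinations of arbitrarily small Pettis norm. Indeed, in $L_1$ we have $\mathbb E_nh_k\to0$ as $k\to\infty$, and $\mathbb E_nh_k\to h_k$ as $n\to\infty$. Given $N$, we can thus choose arbitrarily large $k_1<\dots<k_N$, and $n_0<\dots<n_N$, such that $d_i=(\mathbb E_{n_i}-\mathbb E_{n_{i-1}})h_{k_i}$ is within $1/N$ of $h_{k_i}$ in $L_1$. For $\|f\|\le1$ the functions $fd_i$ are orthogonal and bounded by $4$. Hence the mean of the $h_{k_i}$ has Pettis norm at most $4N^{-1/2}+N^{-1}$.

The scalar functions $\langle q,h_k\rangle$ are bounded in $L_2$. Passing twice to tail combinations and then to a subsequence, we may therefore assume that

$$\|h_k\|_w\le8^{-k},\qquad\langle q,h_k\rangle\to\chi\ \text{ a.e.}$$

The set $E=\{\chi>0\}$ has positive measure. For each $f\in Z^*$ we have $fh_k\to0$ a.e. Apply this to countably many $f$ separating the points of $Z_0$. For almost every $t$, it follows that only $\eta(t)$ can lie in the closed convex hulls of all tails of $(\eta_k(t))$. On $E$ this point is excluded by $q(t)$. So, after deleting a null set, $(\eta_k(t))$ escapes for all $t\in E$.

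Split $E$ into sets $E_n$ with $|E_n|=2^{-n}|E|$. Put $x_k=\eta_k+2^{-k}e$, and

$$U(t)=\operatorname{cl\,co}\{x_k(t)\mid k\ge n\}\ \text{ on }E_n,\qquad U(t)=\{\eta_1(t)\}\ \text{ off }E.$$

Let $pe>0$. The set where $|ph_k|\ge2^{-k}pe$ has measure at most $4^{-k}\|p\|/pe$. For large $n$, the sum of these numbers over $k\ge n$ is less than $|E_n|$. So on a subset of $E_n$ of positive measure,

$$px_k(t)>p\eta(t)\ \text{ for all }k\ge n,\qquad px_k(t)\to p\eta(t).$$

Let $u$ be any measurable selection. By Lemma 6.1 there are $k,l\ge n$ and $r$ such that, on a smaller set $E'$ of positive measure, $x_k(t)$ is $r$-removable from $u(t)$ and $px_l(t)<px_k(t)$. The selection $u+r^{-1}1_{E'}(x_l-x_k)$ gives a smaller value of $p$.

**7. Necessity of the Radon-Nikodym property.** If $\Lambda$ has no interior, a Pareto minimum need not be supported by a functional, and an error of small norm need not be small in the order. We must therefore improve each selection by an exact exchange. The following lemma provides it.

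For probabilities on a finite set $S$, write $d(w,v)=\frac12\|w-v\|_1=1-(w\wedge v)(S)$, and let $v(f)$ denote the mean of $f$.

**LEMMA 7.1.** *Let $\omega_1,\dots,\omega_N$ be independent random variables on a finite probability space $(S,v)$. For each $i=(n,j)$ with $v(\omega_n=j)>0$, put*

$$v_i=v(\,\cdot\mid\omega_n=j),\qquad\pi_i=v(\omega_n=j)/N.$$

*Let $0<\gamma<1$, and let $H$ be a set of indices with $\pi(H)>2/(N\gamma^4)$. Then every probability $w$ with $d(w,v)\le\rho$ is a convex combination of probabilities $w_i$, $i\in H$, with $d(w_i,v_i)\le\rho+3\gamma$.*

**PROOF.** For any function $q$, the functions $v(q\mid\omega_n)-v(q)$ are projections of $q$ on mutually orthogonal subspaces of $L_2(v)$. Hence

$$\sum_i\pi_i\,|v_i(q)-v(q)|^2\le\|q\|_\infty^2/N.\tag{7.1}$$

By the separation theorem, it suffices to find, for each real function $f$ on $S$, an $i\in H$ and a probability $w_i$ with $d(w_i,v_i)\le\rho+3\gamma$ and $w_i(f)\le w(f)$. We may assume that $\min f=f(s_0)=0$. Let $a=w(f)$.

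Write $w\wedge v=\varphi v$ with $0\le\varphi\le1$, and put $\psi=\varphi\,1_{\{\gamma f\le a\}}$. By Markov's inequality, $w(\gamma f>a)\le\gamma$. Therefore

$$v(\psi)\ge1-\rho-\gamma,\qquad0\le\psi f\le a/\gamma,\qquad v(\psi f)\le a.$$

By (7.1) and Chebyshev's inequality, the relations

$$v_i(\psi)\ge1-\rho-2\gamma,\qquad v_i(\psi f)\le(1+\gamma)a$$

hold outside a set of indices of $\pi$-measure at most $2/(N\gamma^4)$. (If $a=0$, the second always holds.) Choose $i\in H$ satisfying both, and let

$$w_i=(1-\gamma)\psi v_i+c\,\delta_{s_0},\qquad c=1-(1-\gamma)v_i(\psi).$$

Then $d(w_i,v_i)\le c\le\rho+3\gamma$ and $w_i(f)\le(1-\gamma^2)a\le a$.

**THEOREM 7.1.** *Let the closed convex set $D\subset B_Z$ fail the RNP.*

(i) *For every $e\in B_Z$ there is a measurable family $U(t)\subset D+[0,2]e$ such that each $z\in\int U$ satisfies $z-se\in\int U$ for some $s>0$.*

(ii) *There is a measurable family $U(t)\subset D$ whose Aumann integral has no extreme point.*

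**PROOF.** We may assume that $D$ is separable.

*Case 1: $D$ is strongly regular.* By (F2), it has a nonempty closed convex subset $C$ without extreme points. The constant family $C$ proves (ii). For (i) we use the monotonicity argument of optimal transportation; compare [10].

Let $f_1,f_2,\dots\in B_{Z^*}$ separate the points of $C$. Give $\Theta=[0,1]^{\mathbb N}$ the product Lebesgue measure, and put

$$\ell_\theta=\sum_n2^{-n-1}\theta_nf_n,\qquad U(\theta)=\{x+(1+\ell_\theta x)e\mid x\in C\}.$$

Since $\|\ell_\theta\|\le\frac12$, the map $x\mapsto x+(\ell_\theta x)e$ is an isomorphism of $Z$ depending continuously on $\theta$. Thus $U$ is a measurable family, and its measurable selections correspond to measurable maps $x:\Theta\to C$. Given such a map, we must find another with the same integral and a smaller value of $\int\ell_\theta x(\theta)\,d\theta$.

By (F5) choose a measurable $h(\theta)\ne0$ with $x(\theta)\pm h(\theta)\in C$. Let $\sigma$ be the distribution of $(\theta,x(\theta)\pm h(\theta))$, each sign being taken with probability $\frac12$. For almost every $\theta$, both points belong to the support of $\sigma$. We claim that this support contains points $(\theta,y)$ and $(\theta',y')$ with

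$$(\ell_\theta-\ell_{\theta'})(y-y')>0.\tag{7.2}$$

Otherwise $f_ny\le f_ny'$ for any two points of the support such that $\theta_n>\theta_n'$ and the other coordinates of $\theta,\theta'$ agree. Delete a null set from $\Theta$. On each line parallel to the $n$th axis, the open intervals with end points $f_n(x(\theta)\pm h(\theta))$ are then disjoint, so only countably many are nonempty. By Fubini's theorem $f_nh=0$ a.e. for every $n$, which contradicts $h\neq0$.

Take disjoint neighborhoods of the two points on which (7.2) persists, and let $\sigma_1,\sigma_2$ be the normalized restrictions of $\sigma$ to them. Denote marginals by superscripts. For small $\varepsilon>0$,

$$\sigma'=\sigma+\varepsilon\big(\sigma_1^\Theta\times\sigma_2^C+\sigma_2^\Theta\times\sigma_1^C-\sigma_1-\sigma_2\big)$$

is a probability with the same marginals as $\sigma$, and

$$\int\ell_\theta y\,d\sigma'<\int\ell_\theta y\,d\sigma=\int\ell_\theta x(\theta)\,d\theta .$$

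Partition $\Theta$ into finitely many Borel sets $A$ on which $\ell_\theta$ has small oscillation in norm. Each $A$ is atomless, so it carries a map $\bar x:A\to C$ with image measure $\sigma'(A\times\cdot)$. Then $\int\bar x=\int x$, and $\int\ell_\theta\bar x(\theta)\,d\theta$ is as close as we please to $\int\ell_\theta y\,d\sigma'$. This proves (i).

*Case 2: $D$ is not strongly regular.* By (F3), there are a nonempty convex $C\subset D$ and $\delta>0$ such that every convex combination of nonempty relatively weakly open subsets of $C$ has diameter greater than $8\delta$.

No such combination $\sum\alpha_sO_s$ lies within distance $\delta$ of a finite dimensional subspace $F$. To see this, take finitely many unit functionals $f_i$ with $\|x\|\le2\max|f_ix|$ on $F$. Shrink the $O_s$ so that each $f_i$ oscillates by at most $\delta$ on each of them. If two points of the resulting combination lie within $\delta$ of $x,x'\in F$, then $\|x-x'\|\le6\delta$. The diameter would thus be at most $8\delta$.

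(a) *A martingale.* This step follows Bourgain's method of building martingales from large combinations of slices (compare [6], [14]), with the passage from quasi-martingales to martingales as in [17].

We construct finite sets $J_n$ with strictly positive probabilities $b_n$, and points $x_s\in C$ for $s\in S_n=J_1\times\dots\times J_n$. Each $S_n$ carries the product probability. Finitely many functionals are also chosen at each step. Put $\varepsilon_n=2^{-n}\delta/8$, and start from any $x_\emptyset\in C$.

At step $n$, let $F_n$ be the span of all points chosen earlier. For $y=(y_s)\in C^{S_{n-1}}$ and $\emptyset\neq A\subset S_{n-1}$, let $y_A$ be the conditional mean of $y_s$ over $A$. By the preceding observation, the conditions

$$\operatorname{dist}(y_A,F_n)>\delta\quad\text{for all }A\tag{7.3}$$

define a weakly open dense subset of $C^{S_{n-1}}$. Hence $(x_s)$ is in the weak closure of the set of $y$ which satisfy (7.3) and also $|g(y_s-x_s)|<\varepsilon_n$ for all $s$ and all earlier functionals $g$. By Mazur's theorem, there are such $y^j$, $j\in J_n$, and weights $b_n(j)$ with

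$$\Big\|\sum_jb_n(j)y^j_s-x_s\Big\|\le\varepsilon_n\quad\text{for all }s.$$

Put $x_{(s,j)}=y_s^j$. For each $A$ and $j$, choose a unit functional $g_{n,A,j}$ which vanishes on $F_n$ and exceeds $\delta$ at $y^j_A$.

On $\prod J_n$ let $X_n(\omega)=x_{(\omega_1,\dots,\omega_n)}$ and $M_n=\lim_m\mathbb E(X_m\mid\omega_1,\dots,\omega_n)$. The limit exists since $\sum\varepsilon_n=\delta/8$. Then $(M_n)$ is a martingale with values in $D\cap\operatorname{cl}\bigcup F_n$, and

$$\|M_n-X_n\|\le\delta/8,\qquad|g_{n,A,j}(M_m-X_n)|\le\delta/8\quad(m\ge n).\tag{7.4}$$

For a probability $w$ on $S_m$ put $\beta w=\sum_sw(s)M_m(s)\in D$. By the martingale property, $\beta w$ does not change when $w$ is replaced by $w\times b_{m+1}$.

(b) *The family.* We define integers $m_0=0<m_1=2<m_2<\cdots$ inductively. Let

$$\Theta_k=\{(n,j)\mid m_{k-1}<n\le m_k,\ j\in J_n\},$$

with probabilities $b_n(j)/(m_k-m_{k-1})$. Given $\theta_i=(n_i,j_i)\in\Theta_i$ for $i\le k$, let $v_k(\theta)$ be the product probability on $S_{m_k}$ conditioned on $\omega_{n_i}=j_i$ for $i\le k$. Put

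$$\rho_k=(1-2^{-k})\delta/8,\qquad\gamma_k=(\rho_{k+1}-\rho_k)/3.$$

Let $W_k(\theta)$ be the polytope of probabilities $w$ on $S_{m_k}$ with $d(w,v_k(\theta))\le\rho_k$. There are finitely many of these polytopes; let $L_k$ bound their numbers of vertices. Now choose $m_{k+1}$ so that

$$m_{k+1}-m_k\ge2^{k+2}L_k\gamma_k^{-4}.\tag{7.5}$$

The product probability $\Pr$ on $\Theta=\prod\Theta_k$ is atomless. Let $U(\theta)$ be the closed convex hull of the points

$$\beta w+2^{-k}e,\qquad k\ge1,\quad w\text{ a vertex of }W_k(\theta).\tag{7.6}$$

Listed in order of increasing $k$, these points form an escaping sequence. Indeed, let $g_k=g_{n_k,A,j_k}$, where $A\subset S_{n_k-1}$ is defined by $\omega_{n_i}=j_i$ for $i<k$. For $l\ge k$, independence of the coordinates shows that the mean of $X_{n_k}$ under $v_l(\theta)$ is $y_A^{j_k}$. By (7.4),

$$g_k(\beta w)\ge\delta-\delta/8-2\rho_l>\delta/2\qquad(w\in W_l(\theta),\ l\ge k).\tag{7.7}$$

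A point $z$ in the closed convex hulls of all tails of the sequence $\beta w$ would satisfy $g_kz\ge\delta/2$ for all $k$. But $z\in\operatorname{cl}\bigcup F_n$, and so $g_kz\to0$.

(c) *The exchange.* Let $u$ be a measurable selection of $U$. By Lemma 6.1, for almost every $\theta$ some point (7.6) is removable from $u(\theta)$. For some $k$, a point of stage $k$ is removable with probability at least $2^{-k}$. Hence we can fix values of $\theta_1,\dots,\theta_k$, a vertex $w$ of the corresponding $W_k$, and an integer $r$, with the following property. Within the cylinder determined by these values, the set $E$ on which $\beta w+2^{-k}e$ is $r$-removable has conditional probability greater than $2^{-k-1}/L_k$.

Let $E_i=E\cap\{\theta_{k+1}=i\}$ and $H=\{i\in\Theta_{k+1}\mid\Pr E_i>0\}$. The probability of $H$ also exceeds $2^{-k-1}/L_k$. Extend $w$ and $v_k$ to $S_{m_{k+1}}$ by taking products with the $b_n$. In view of (7.5), Lemma 7.1 applies to the coordinates $\omega_n$, $m_k<n\le m_{k+1}$, with $\rho=\rho_k$ and $\gamma=\gamma_k$. It gives a convex combination

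$$\beta w=\sum_{i\in H}\alpha_i\,\beta w_i,\qquad w_i\in W_{k+1}(\theta_1,\dots,\theta_k,i).$$

Choose $\varepsilon>0$ with $\varepsilon\alpha_i/\Pr E_i\le1/r$ for all $i\in H$. Then

$$\bar u=u+\sum_{i\in H}\frac{\varepsilon\alpha_i}{\Pr E_i}\,1_{E_i}\big[(\beta w_i+2^{-k-1}e)-(\beta w+2^{-k}e)\big]$$

is a selection of $U$, and $\int\bar u=\int u-\varepsilon2^{-k-1}e$. This proves (i).

For (ii) take $e=0$. By (7.4), $\beta w$ is within $\delta/8$ of $F_{m_k+1}$. By (7.7), each $\beta w_i$ is at distance greater than $\delta/2$ from this subspace. So $\bar u\neq u$ on a set of positive measure, although the integrals agree. Choose a set $B$ with $z'=\int_B(\bar u-u)\ne0$. Using $\bar u$ on $B$ and $u$ elsewhere, and then the reverse, we find that $\int u\pm z'\in\int U$. The theorem is proved.

**8. Characterization theorems.**

**THEOREM 8.1.** *Let $\Lambda\ne\{0\}$ be a closed convex pointed cone in a real Banach space $Z$. Consider the statements:*

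(a) *$\Lambda$ has the angle property and property* (T).

(b) *$P\neq\emptyset$, and in every convex problem and every Lipschitz problem of §5, $pI$ attains its minimum for all $p$ in a residual subset of $P$.*

(c) *In every problem* (E), *some strictly positive functional attains its minimum.*

(d) *Every problem* (E) *has a Pareto minimum.*

(e) *$\Lambda$ has the angle property and $K$ has the RNP.*

*Then* (a) ⇔ (b) ⇔ (c) ⇒ (d) ⇒ (e). *Moreover:*

1. *If $\Lambda$ has interior points,* (a)–(d) *are equivalent. They hold if and only if $\Lambda$ has the angle property and both $Z$ and $Z^*$ have the RNP.*
2. *If $Z^*$ has the RNP,* (a)–(e) *are equivalent.*
3. *If $\Lambda$ is the positive cone of a Banach lattice,* (a)–(e) *are equivalent. They hold if and only if $Z$ is lattice isomorphic to some $l_1(\Gamma)$.*

**PROOF.** Theorems 5.1 and 5.2 give (a) ⇒ (b). Problem (E) is a convex problem with $\mathcal Y=\{0\}$, so (b) ⇒ (c) by Baire's theorem. Clearly (c) ⇒ (d). Theorem 6.1, together with Theorem 7.1(i) for $D=K$ and $0\ne e\in K$, gives (d) ⇒ (e). If (c) holds, then so does (e), and Theorem 6.2 with the same $D$ and $e$ shows that (T) cannot fail. Thus (c) ⇒ (a).

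For statement 1, assume (d), and take $e\in K\cap\operatorname{int}\Lambda$. Let $z$ be a Pareto minimum of a problem (E). Separating $\int U$ from $z-\operatorname{int}\Lambda$, we obtain a nonzero $p$, nonnegative on $\Lambda$, which attains its minimum on $\int U$ at $z$. Necessarily $pe>0$. Since (e) holds, Theorem 6.2 shows that $\Lambda$ has property (T). The rest is Lemma 3.1(iii).

Statement 2 follows from Lemma 3.1(ii).

For statement 3, assume (e) and take $a\in P$. Then $a(|z|)$ is an equivalent lattice norm, additive on $\Lambda$. By Kakutani's representation theorem, $Z$ is lattice isomorphic to an $L_1$ space. If this space had a nonatomic part, it would contain $L_1[0,1]$ as a closed sublattice. The measure $E\mapsto1_E$ would then show that $K$ fails the RNP. So $Z$ is lattice isomorphic to some $l_1(\Gamma)$, and Lemma 3.1(iv) gives (a). This completes the proof.

**REMARK 8.1.** Let $Z$ be separable, and let $\Lambda$ have interior points and the angle property, but not (T). The counterexample can then be chosen with $U(t)+\Lambda=U(t)$, so that the sets which [9] requires to be closed and convex are so.

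First replace $U(t)$ by $\operatorname{cl}(U(t)+\Lambda)$. A selection minimizing some $p\in P$ would minimize $p$ pointwise a.e., and would therefore lie in $U(t)$. So there is none. Next adjoin a time interval with the constant set

$$U_0=\{z\in\Lambda\mid(az)\,\sigma(z)\ge1\},\qquad\sigma(z)=\max\{s\mid z\ge se\},$$

where $a\in P$ and $e\in\operatorname{int}\Lambda$. This set is closed and convex, and $U_0+\Lambda=U_0$. A nonzero $p\notin P$ which is nonnegative on $\Lambda$ is positive on $U_0$. Its infimum there is $0$, as the points $\varepsilon e+\lambda/\varepsilon$ show, where $\lambda\in\Lambda$, $a\lambda=1$ and $p\lambda<\varepsilon^2$. So no Pareto minimum exists.

The first half of the next theorem is close to the results of [16]. The second half shows that its hypotheses are exact.

**THEOREM 8.2.** *Let $Z$ be a separable Banach space.*

(i) *If $Z$ and $Z^*$ have the RNP, then for every integrably bounded measurable family $U$, the set $\int U$ contains all strongly exposed points of its closure. In particular, a residual set of functionals attain their minimum on $\int U$.*

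(ii) *Otherwise there is a uniformly bounded measurable family of closed convex sets whose Aumann integral is nonempty and open.*

**PROOF.** (i) Order $\mathbb R\times Z$ by the cone $\{(r,z)\mid r\ge\|z\|\}$, which satisfies (a). If $U(t)\subset m(t)B_Z$, the sets $\{0\}\times U(t)$ are bounded below by $(-m(t),0)$. If $-f$ strongly exposes the closure of $\int U$, then the weight $(\|f\|+1,f)$ is sharp. Apply Theorem 5.1 and (F1).

(ii) Let $(e_i)$ be dense in $B_Z$. Apply Theorem 7.1(i), or else Lemma 3.1(iii) and Theorem 6.2, with $D=B_Z$. We obtain families $U_i(t)\subset3B_Z$ such that no $p$ with $pe_i>0$ attains its infimum on $\int U_i$. Place these families on disjoint intervals filling $[0,\frac12)$, and put $U(t)=B_Z$ on $[\frac12,1]$.

A functional attaining its infimum on $\int U$ attains it on each $\int U_i$, and so is zero. Thus the convex set $\int U$ has interior points and no support points. By the separation theorem it is open.

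**EXAMPLE 1.** Let $J$ be the James space, and order $\mathbb R\times J$ by $r\ge\|z\|$. Both $J$ and $J^*$ have the RNP, so all problems of §5 have Pareto minima. The space is not reflexive, and by Remark 6.1 no weight in $P$ serves for all of them.

**EXAMPLE 2.** In $l_1$ the usual positive cone satisfies (a). The cone $\{z\mid z_0\ge\sum_{i\ge1}|z_i|\}$ has interior points and satisfies (e). Since $l_\infty$ fails the RNP, some problem (E) for this cone has no Pareto minimum. Thus (e) does not imply (d).

**EXAMPLE 3.** For the positive cones of $L_q[0,1]$, $1\le q\le\infty$, of $l_q$, $1<q\le\infty$, and of $C[0,1]$, some problem (E) has no Pareto minimum. The cone of $L_1[0,1]$ does have the angle property.

**EXAMPLE 4.** In general (d) does not imply (a). Let $X$ be the $l_1$-sum of the Euclidean spaces $\mathbb R^n$, with unit vectors $e_{ni}$, $1\le i\le n$. In $Z=\mathbb R\times X$ take

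$$\Lambda=\Big\{(r,x)\ \Big|\ x_{ni}\ge0,\ \sum x_{ni}\le r\Big\}.$$

This cone is the image of the positive cone of $l_1$ under the injective bounded operator $(x_0,x)\mapsto(x_0+\sum x_{ni},x)$. Integrable functions with values in the two cones correspond. Hence (d) follows from Theorem 5.1 applied in $l_1$.

Now let $\eta_n=(1,e_{ni})$ on $[(i-1)/n,i/n)$. The primitives converge uniformly to $(s,0)$, but the $X$-component of every convex combination has norm $1$ almost everywhere. So (T) fails.
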